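# Total variation limits for Dirichlet process posteriors defined via loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parameter is defined as the minimizer of an expected loss, a Dirichlet process model gives a posterior for it without a correctly specified likelihood. This posterior can be sampled directly, or by minimizing the loss over $N$ draws from a Pólya urn. Existing theory gives weak convergence to a normal law with sandwich covariance. We find the exact limit of the total variation distance to that law, for any relative growth of $N$ and the sample size $n$, and for both smooth losses and convex losses with kinks. The limit is one minus the product of a Poisson probability and a ratio of two Hessian determinants. In particular, the Bernstein–von Mises theorem holds if and only if the expected Hessian of the loss equals the Hessian of the expected loss and $\alpha\log(1+N/n)\to\infty$, where $\alpha$ is the concentration parameter. We apply the results to propensity score regression.

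*Key words:* Bayesian bootstrap; Bernstein–von Mises theorem; Local limit theorem; Model misspecification; Pólya urn

## 1 Introduction

Bayesian inference based on a parametric likelihood can misstate uncertainty when the model is wrong. One remedy is to define the target through a loss function. The loss may be exponentiated to form a Gibbs posterior (Bissiri et al., 2016). Alternatively, it may be minimized under a distribution drawn from a non-parametric posterior (Rubin, 1981; Newton and Raftery, 1994), or over simulated future data (Fong et al., 2023).

For likelihood and Gibbs posteriors, normal approximation is known in total variation, that is, uniformly over all events (Chernozhukov and Hong, 2003; Kleijn and van der Vaart, 2012; Miller, 2021; Marusic et al., 2025). For posteriors obtained by minimization, the standard results give weak convergence. They include Lyddon et al. (2019) for smooth losses, Bose and Chatterjee (2003) for convex losses, and Lo (1988) and Præstgaard and Wellner (1993) for urn weights. Bochkina (2022, Section 5.4.2) points out that the theorem of Lyddon et al. therefore falls short of a Bernstein–von Mises theorem. The Bayesian bootstrap of a mean is an easier case, because its density is log-concave (Choudhuri, 1998). Recent work studies the calibration of predictive resampling (Wang et al., 2026) and finite horizons for quantiles (Le, 2026). We know of no result that gives the total variation limit for a finite urn, or for general losses with kinks.

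Our starting point is Theorem 2 of Luo, Stephens, Graham and McCoy (2021). Let $\theta^s$ minimize a three times differentiable loss over $N$ draws from the urn of a Dirichlet process (DP) posterior, and let $\hat\theta_n$ minimize the empirical loss. Their theorem states that the probability that $\sqrt N(\theta^s-\hat\theta_n)$ lies in an arbitrary set converges to the corresponding normal probability.

Two qualifications are needed. First, for a mean with $\alpha=0$, the posterior variance is the empirical variance times $(n+N)/\{N(n+1)\}$, so the scaling $\sqrt N$ is correct only when $N=o(n)$. Second, the proof uses the Cramér–Wold device, which gives weak convergence only. When $\alpha=0$, the law of $\theta^s$ is in fact supported on a finite set.

We determine what is true for arbitrary sets. There are three contributions.

- We identify the limit of the absolutely continuous part of the posterior, and hence the exact limit of the total variation distance. The score needs only two moments, the loss may have kinks, $\alpha$ may grow, and $N\to\infty$ at any rate.
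- We obtain a necessary and sufficient condition for the Bernstein–von Mises theorem. A special case supplies the total variation theorem that Bochkina noted was missing.
- For a scalar contrast and a smooth loss, we show that the distance is $(1+N/n)^{-\alpha}+o(1)$. A single draw from the base measure among the $N$ simulated values is enough to smooth the whole distribution.

Section 2 describes the two updating schemes. Section 3 states the asymptotic results, Section 4 applies them to causal inference, and Section 5 concludes.

## 2 Posterior calculation via loss functions

### 2.1 The target parameter and two measures of curvature

Let $z_1,\ldots,z_n$ be independent draws from $F^*$, with empirical distribution $F_n$, and write $Fh=\int h\,dF$. The target $\theta^*$ minimizes $\mathcal R(\theta)=F^*\ell(\cdot,\theta)$ over $\Theta\subseteq\mathbb R^p$, where $p$ is fixed. The estimator $\hat\theta_n$ minimizes $\mathcal R_n(\theta)=F_n\ell(\cdot,\theta)$. With score $U=\nabla_\theta\ell$, put
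$$
\mathcal I=F^*\{U(\cdot,\theta^*)U(\cdot,\theta^*)^\top\},\qquad \mathcal J=\nabla^2\mathcal R(\theta^*),\qquad V=\mathcal J^{-1}\mathcal I\mathcal J^{-1}.
$$
Differentiating before taking the expectation gives a second measure of curvature:
$$
\mathcal J_0=F^*\nabla^2\ell(\cdot,\theta^*),\qquad \rho=\frac{\det\mathcal J_0}{\det\mathcal J}.
$$
We call the loss *smooth* if $U(z,\cdot)$ is Lipschitz on a fixed ball about $\theta^*$ for $F^*$-almost every $z$. Under our assumptions, smooth losses have $\mathcal J_0=\mathcal J$. For a general convex loss, $0\preceq\mathcal J_0\preceq\mathcal J$, because kinks contribute to $\mathcal J$ but not to $\mathcal J_0$.

### 2.2 Prior-to-posterior and predictive-to-posterior updating

Take the prior $F\sim DP(\alpha,G_0)$. The value $\alpha=0$ is allowed and gives the Bayesian bootstrap.

In *predictive-to-posterior* updating, $N$ values are generated by the urn of Blackwell and MacQueen (1973). With probability $\alpha/(\alpha+n+j-1)$, the $j$th value is a *fresh draw* from $G_0$. Otherwise it is a copy of one of the $n+j-1$ observed or previously generated values, chosen uniformly. Then $\theta^s$ minimizes the total loss of the $N$ generated values. Ties and non-existence are settled by a fixed measurable rule.

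In *prior-to-posterior* updating, $\theta^s$ minimizes $F\ell(\cdot,\theta)$ for an exact posterior draw $F$. We denote this scheme by $N=\infty$. Define
$$
\tau=\Big(\frac1n+\frac1N\Big)^{1/2},\qquad \vartheta=\frac{\theta^s-\hat\theta_n}{\tau},\qquad \lambda_n=\alpha\log\Big(1+\frac Nn\Big),
$$
with $\lambda_n=\infty$ whenever $N=\infty$, even if $\alpha=0$. For finite $N$, $\lambda_n$ is approximately the expected number of fresh draws.

Let $\zeta_1,\zeta_2,\ldots$ be independent draws from $G_0$, and let $\partial_z$ denote the Jacobian in the continuous coordinates of $z$. Let $\kappa$ be the least $k$ for which
$$
\big[\partial_zU(\zeta_1,\theta),\ldots,\partial_zU(\zeta_k,\theta)\big] \tag{1}
$$
has rank $p$ at $\theta=\theta^*$. Thus $\kappa$ fresh draws are needed to move the score in every direction. With an independent Poisson variable, put
$$
\beta(\lambda)=P\{\mathrm{Poisson}(\lambda)\ge\kappa\},\qquad \beta(0)=0,\qquad\beta(\infty)=1 .
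$$

## 3 Asymptotic results

Both $N$ and $\alpha$ may depend on $n$. Throughout,
$$
n\to\infty,\qquad N\to\infty\ \text{ or }\ N\equiv\infty,\qquad \alpha=o(n\tau).
$$
The last condition holds whenever $\alpha=o(\sqrt n)$.

The assumptions and proofs are in the Supplementary Material. Assumptions 1–3 concern identification and regularity of the loss. Apart from first-moment conditions on $G_0$, they are weaker than those of Luo et al. Assumption 4 says that $G_0$ has enough continuous coordinates for $\kappa$ to be finite. Assumption 5 is a non-degeneracy condition, whose main part is that the score is non-lattice under $F^*$.

Let $\Pi_n$ be the law of $\vartheta$ given the data, and let $\pi_n$ be the density of its absolutely continuous part. Write $\varphi_V$ for the $\mathcal N(0,V)$ density and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. We first record the weak limit with the correct scaling. It follows by standard methods and is not claimed as new.

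**Proposition 1.** *Under Assumptions 1 and 2, $\Pi_n$ converges weakly to $\mathcal N(0,V)$ in probability.*

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\lambda_n\to\lambda\in[0,\infty]$. If $N$ is finite and $\lambda>0$, suppose that Assumption 4 holds. If $0<\lambda<\infty$, suppose also that Assumption 5 holds. Then*
$$
\int\big|\pi_n-\beta(\lambda)\,\rho\,\varphi_V\big|\longrightarrow0
\qquad\text{and}\qquad
\|\Pi_n-\mathcal N(0,V)\|\longrightarrow 1-\beta(\lambda)\,\frac{\det\mathcal J_0}{\det\mathcal J}
$$
*in probability. If the loss is smooth, the convergence is almost sure.*

**Corollary 1.** *Suppose that Assumptions 1–3 hold, and Assumption 4 if $N$ is finite. Then $\|\Pi_n-\mathcal N(0,V)\|\to0$ in probability if and only if $\mathcal J_0=\mathcal J$ and $\lambda_n\to\infty$.*

For a smooth loss, prior-to-posterior updating therefore satisfies the Bernstein–von Mises theorem. The urn with fixed $\alpha>0$ satisfies it exactly when $N/n\to\infty$. If $\alpha$ is fixed and $N=o(n)$, so that the scaling $\sqrt N$ is correct, the distance tends to one.

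For a single contrast, one fresh draw replaces $\kappa$.

**Theorem 2.** *Let $N$ be finite and suppose that Assumptions 1–4 hold, the loss is smooth, and the score is non-lattice. Let $a\in\mathbb R^p$ satisfy $a^\top\mathcal J^{-1}\partial_zU(z,\theta^*)\neq0$ for $G_0$-almost every $z$. Then the posterior law $\Pi_n^a$ of $a^\top\vartheta$ satisfies, almost surely,*
$$
\|\Pi_n^a-\mathcal N(0,a^\top Va)\|-(1+N/n)^{-\alpha}\longrightarrow0 .
$$

Both factors in Theorem 1 appear for the location loss $\ell=|z-\theta|+\gamma(z-\theta)^2/2$ with $\gamma>0$. Let $F^*$ have finite variance and a continuous density $f^*$, and let $G_0$ be normal. Then $\kappa=1$, $\mathcal J_0=\gamma$ and $\mathcal J=\gamma+2f^*(\theta^*)$. If $\alpha$ is fixed and $N/n\to t$, the distance converges to
$$
1-\{1-(1+t)^{-\alpha}\}\,\frac{\gamma}{\gamma+2f^*(\theta^*)} .
$$
Huber's loss has $\rho=1$, whereas the quantile loss has $\rho=0$.

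The side conditions cannot simply be omitted, as the mean shows.

- The prior shifts the posterior by order $\alpha/n$, which must be $o(\tau)$.
- If $G_0$ is discrete and $N$ is finite, then $\Pi_n$ is discrete.
- Take Bernoulli data, $N=n$, fixed $\alpha>0$ and $G_0$ uniform on $(0,\epsilon^2)$. By Markov's inequality, the fractional part of $N\theta^s$ is at most $\epsilon$ with probability at least $1-\alpha\epsilon$. The distance is then asymptotically at least $1-(1+\alpha)\epsilon$, which exceeds the non-lattice value $2^{-\alpha}$ for small $\epsilon$.

## 4 Causal inference via propensity score regression

Let $z=(y,d,x)$ consist of an outcome, a binary treatment and confounders. Suppose that $E(y\mid d,x)=\psi^*d+h_0(x)$ with $h_0$ unknown. We consider a simplified form of the regression in Luo et al., with a known propensity score $e(x)=P(d=1\mid x)\in(0,1)$ and a fixed base measure.

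Put $w=(d,e(x),h_1(x)^\top)^\top\in\mathbb R^p$ for any vector of working covariates $h_1$, and take $\ell=(y-w^\top\theta)^2/2$ on $\Theta=\mathbb R^p$. Under $F^*$, assume that $y$ and $w$ have fourth moments, $E(ww^\top)$ is non-singular, and $y$ has a conditional density given $(d,x)$. Under $G_0$, let $(d,x)$ take finitely many values whose regressors span $\mathbb R^p$, and let $y$ be conditionally normal.

**Corollary 2.** *The first coordinate of $\theta^*$ is $\psi^*$. For finite $N$, the total variation distance between its posterior and $\mathcal N(\hat\theta_{n,1},\tau^2V_{11})$ is $(1+N/n)^{-\alpha}+o(1)$ almost surely. If $\lambda_n\to\lambda<\infty$, the distance for the full vector converges almost surely to the probability that $\mathrm{Poisson}(\lambda)$ regressors drawn from $G_0$ fail to span $\mathbb R^p$.*

For example, take $\alpha=1$, $N=20n$ and $p=6$. The limit is $1/21$ for the treatment effect. For the full vector it is at least $P\{\mathrm{Poisson}(\log21)<6\}>0.91$.

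## 5 Discussion

Under our assumptions there are exactly two obstacles to normal approximation over all events. The first is a shortage of fresh draws, which can be removed by increasing $\alpha$ or $N$. The second is that minimizers stick to the kinks of the observed losses. This affects a fraction $1-\rho$ of the mass and persists under exact DP sampling. Neither obstacle changes the weak limit, so neither affects ordinary credible intervals to first order. They matter for summaries that treat the posterior as having a density.

Our results give limits without rates, in fixed dimension. We have not determined the limit for lattice scores when $0<\lambda<\infty$, or for marginals when $\rho<1$.

# Supplementary Material

The proof of Theorem 1 has three steps. Lemma 1 shows that the score of the resampled observations is locally equidistributed. Lemma 2 shows that fresh draws turn this into a density. Lemma 3 passes from the density of the score to the law of the minimizer.

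We borrow several classical devices: conditioning independent counts on their total (Holst, 1979), band-limited smoothing (Stone, 1965), and extracting Bernoulli components (Mineka, 1973). Lemma 3 is a non-smooth counterpart of the Kac–Rice formula used by Skovgaard (1990).

## A Assumptions

Let $B_\delta$ be the closed ball of radius $\delta$ about $\theta^*$, and fix $\delta_0$ with $B_{\delta_0}$ in the interior of $\Theta$. Write $\partial f$ for the subdifferential of a convex function or the gradient of a differentiable one. Let $U(z,\theta)$ be the element of $\partial\ell(z,\theta)$ of least norm.

A point $\theta$ is *regular* for $f$ if $f$ is differentiable there and, for some symmetric matrix $\nabla^2f(\theta)$,
$$
\sup_{y\in\partial f(\theta+h)}|y-\nabla f(\theta)-\nabla^2f(\theta)h|=o(|h|).
$$
Alexandrov's theorem states that Lebesgue-almost every point is regular for a finite convex function (Villani, 2009, Theorem 14.25).

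**Assumption 1.** Each $\ell(\cdot,\theta)$ is integrable under $F^*$ and $G_0$, and $\theta^*$ is the unique minimizer of $\mathcal R$. One of the following holds.

(a) $\Theta$ is open and convex, and each $\ell(z,\cdot)$ is convex.

(b) $\Theta$ is compact and $\ell$ is bounded below. Each $\ell(z,\cdot)$ is continuous on $\Theta$ and $C^2$ on $B_{\delta_0}$. The function $M(z)=\sup_{B_{\delta_0}}(|\nabla\ell|+\|\nabla^2\ell\|)$ is integrable under $F^*$ and $G_0$.

In case (a), let $M(z)$ be the largest norm of a subgradient on $B_{\delta_0}$. By convexity it is bounded by a multiple of the maximum of $|\ell(z,\cdot)|$ over a fixed finite set, so it is integrable too.

**Assumption 2.** $\mathcal R(\theta^*+h)=\mathcal R(\theta^*)+h^\top\mathcal Jh/2+o(|h|^2)$. For $F^*$-almost every $z$, $\ell(z,\cdot)$ is differentiable at $\theta^*$. The function $\sup\{|y|:y\in\partial\ell(z,\theta),\ \theta\in B_{\delta_0}\}$ is square integrable under $F^*$. Both $\mathcal I$ and $\mathcal J$ are positive definite.

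**Assumption 3.** For $F^*$-almost every $z$, $\theta^*$ is regular for $\ell(z,\cdot)$, and $\nabla^2\ell(\cdot,\theta^*)$ is $F^*$-integrable. There are measurable functions $\omega_\delta$, with $F^*\omega_\delta\to0$ as $\delta\to0$, such that
$$
\|\nabla^2\ell(z,\theta)-\nabla^2\ell(z,\theta^*)\|\le\omega_\delta(z)\quad\text{at every regular }\theta\in B_\delta .
$$

In case (b), Assumption 3 is automatic and the loss is smooth.

**Assumption 4.** $G_0$ is concentrated on a countable disjoint union $\mathcal Z_0$ of open subsets of Euclidean spaces, and has a continuous density on each. Dimension zero is allowed. For every $z\in\mathcal Z_0$, the gradient $U$ exists and is jointly $C^1$ near $(z,\theta^*)$. Finally, $\kappa<\infty$ almost surely.

**Assumption 5.** The score is *non-lattice*: $|F^*e^{it^\top U(\cdot,\theta^*)}|<1$ for all $t\ne0$. The matrix $\mathcal J_0$ is non-singular. For each $k$, the rank of (1) is almost surely constant in a neighbourhood of $(\zeta_1,\ldots,\zeta_k,\theta^*)$.

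## B Preliminary results

### B.1 Reduction to a fixed data sequence

We use two standard facts about convex functions.

- Suppose that random convex functions equal $\xi_n^\top x+x^\top\mathcal Jx/2+o_P(1)$ at each $x$, with $\xi_n=O_P(1)$. Then their minimizers are $-\mathcal J^{-1}\xi_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary).
- If convex functions converge on a dense set to a differentiable convex function, their subgradients converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 24.5).

Put $\Delta_\delta(z)=\sup\{|y-U(z,\theta^*)|:y\in\partial\ell(z,\theta),\ \theta\in B_\delta\}$. Dominated convergence gives $F^*\Delta_\delta^2\to0$ as $\delta\to0$, and $F^*U(\cdot,\theta^*)=0$. Call the odd and the even indices in $\{1,\ldots,n\}$ the two *halves*. We need three properties of the data.

**(D1)** $\hat\theta_n\to\theta^*$.

**(D2)** Along each half, the empirical law of $U(z_i,\theta^*)$ converges weakly to its population law. Along each half, the strong law holds for the countably many integrable functions used below, with $\delta$ taken rational.

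**(D3)** For every $R$,
$$
\sup\{|y/\tau-\mathcal Jx|:\ |x|\le R,\ y\in\partial\mathcal R_n(\hat\theta_n+\tau x)\}\to0 .
$$

Property (D2) holds almost surely. So does (D1), by convexity in case (a) and by Wald's covering argument in case (b).

Suppose that the loss is smooth and Assumption 3 holds. Then $U(z,\theta)-\nabla^2\ell(z,\theta^*)\theta$ is $\omega_\delta(z)$-Lipschitz on $B_\delta$. Averaging under $F^*$ gives $\mathcal J=\mathcal J_0$. Averaging under $F_n$ and using $\nabla\mathcal R_n(\hat\theta_n)=0$ gives (D3) almost surely.

For a general convex loss, put $\xi_n=F_nU(\cdot,\theta^*)/\tau=O_P(1)$. The convex function
$$
\tau^{-2}\{\mathcal R_n(\theta^*+\tau x)-\mathcal R_n(\theta^*)\}-\xi_n^\top x
$$
has mean tending to $x^\top\mathcal Jx/2$. Its variance is at most $|x|^2F^*\Delta_{\tau|x|}^2/(n\tau^2)\to0$. The two facts above therefore give (D3) in probability. Under Assumption 3, Fatou's lemma applied to the non-negative first-order remainder of $\ell$ gives $\mathcal J_0\preceq\mathcal J$.

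By the subsequence criterion for convergence in probability, it suffices to argue for a fixed data sequence satisfying (D1)–(D3). All probabilities below are conditional on that sequence. Let $E_n\subset B_{\delta_0}$ be the Lebesgue-null set of points that fail to be regular for some $\ell(z_i,\cdot)$, $i\le n$.

### B.2 Representation of the urn

Let $N<\infty$. The number $K$ of fresh draws is a sum of independent Bernoulli variables. Their means are at most $\alpha/n\to0$ and sum to $(1+o(1))\lambda_n$. Hence $K$ converges in law to $\mathrm{Poisson}(\lambda)$ if $\lambda_n\to\lambda<\infty$, and $K\to\infty$ in probability if $\lambda_n\to\infty$.

Let $c_j\ge1$ count the fresh draw $\zeta_j$ together with its copies. Put $N_1=\sum_jc_j$ and $N_0=N-N_1$. The locations $\zeta_j$ are independent of all counts.

Given the $c_j$, the other $N_0$ values form a Pólya urn started with one ball of each of $n$ colours. Their counts are uniform over the non-negative integer vectors with sum $N_0$. This is the law of independent geometric variables $m_1,\ldots,m_n$ with mean $\mu=N_0/n$, conditioned on $\sum_im_i=N_0$. Put
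$$
W_i=\frac{m_i}{N_0},\qquad \Lambda=\frac1{N_0}\sum_jc_j\delta_{\zeta_j},\qquad \sigma^2=n\mu(1+\mu)=N_0^2\Big(\frac1n+\frac1{N_0}\Big).
$$

For $N=\infty$, let the $nW_i$ be independent standard exponentials, and let $n\Lambda$ be an independent gamma process with shape measure $\alpha G_0$. In both schemes, $\theta^s$ minimizes
$$
f=f_0+\int\ell(z,\cdot)\,\Lambda(dz),\qquad f_0=\sum_iW_i\,\ell(z_i,\cdot).
$$

Each generated value descends from a fresh draw with probability $\alpha/(n+\alpha)=o(\tau)$. For $N=\infty$, $E\Lambda=\alpha G_0/n$. Markov's inequality therefore gives
$$
\Lambda\{1+M+|\ell(\cdot,\theta^*)|\}=o_P(\tau). \tag{2}
$$
For finite $N$ we may thus condition on counts with $N_1/N=o(\tau)$. Then $\sigma\sim N_0\tau\to\infty$.

For the exponential weights, and for the geometric weights with or without conditioning on their sum,
$$
EW_i=\frac1n,\qquad \operatorname{var}\Big(\sum_iW_ih_i\Big)\le\frac{2\tau^2}{n}\sum_ih_i^2 . \tag{3}
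$$
Truncation and (D2) then give, for each half $I$ and each integrable $h$ used below,
$$
\sum_{i\in I}W_ih(z_i)\to\tfrac12F^*h\quad\text{in probability.} \tag{4}
$$

### B.3 A local limit theorem for the score

Call $T>0$ *admissible* if $|F^*e^{it^\top U(\cdot,\theta^*)}|<1$ for $0<|t|\le T$. Small $T$ are admissible because $\mathcal I\succ0$. All $T$ are admissible when the score is non-lattice.

Fix a probability density $\nu_1$ that is positive on the closed unit ball and whose Fourier transform vanishes outside that ball. Put $\nu_T(y)=T^p\nu_1(Ty)$, and define
$$
\|h\|_*=\int\sup_{|y'-y|\le1}|h(y')|\,dy .
$$
This norm is translation invariant and satisfies $\|h\|_1\le\|h\|_*$ and $\|h*h'\|_*\le\|h\|_*\|h'\|_1$.

In the next lemma, $P$ refers to independent weights, and $P_0,E_0$ are conditional on $\sum_im_i=N_0$.

**Lemma 1.** *Let $\theta_n\to\theta^*$, and let $\mathcal B$ be any event determined by the weights in one half. For $N<\infty$, put $v_i=U(z_i,\theta_n)-F_nU(\cdot,\theta_n)$ and $S=\sum_im_iv_i$. There is a constant $C$, depending only on the law of $U(\cdot,\theta^*)$, such that the following hold.*

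*(i) Let $T$ be admissible. Let $q_n$ be probability densities whose Fourier transforms vanish for $|t|>T$ and satisfy $\hat q_n(t/\sigma)\to1$ for each $t$. Then*
$$
\sup_y|\sigma^pE_0\,q_n(\sigma y-S)-\varphi_{\mathcal I}(y)|\to0 .
$$

*(ii) For large $n$, $P_0(\mathcal B)\le CP(\mathcal B)$, and for every continuous $h$,*
$$
\sup_y\sigma^pE_0\{1_{\mathcal B}\,|h(y-S)|\}\le CP(\mathcal B)\|h\|_* .
$$

*(iii) For $N=\infty$, the vector $\sqrt n\sum_i(W_i-1/n)U(z_i,\theta_n)$ has a density converging uniformly to $\varphi_{\mathcal I}$. For large $n$, its law restricted to $\mathcal B$ has density at most $CP(\mathcal B)$.*

*Proof.* Since $F^*\Delta_\delta^2\to0$, the empirical law of the $v_i$ along each half converges to the law of $U(\cdot,\theta^*)$, weakly and with second moments. Put $\tilde v_i=(1,v_i)$ and $\mathcal D=[-\pi,\pi]\times\{|t|\le T\}$.

We claim that there are $\gamma>0$ and a weak neighbourhood of the law of $(1,U(\cdot,\theta^*))$ with the following property. Every law in the neighbourhood gives mass at least $3\gamma$ to
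$$
\{\tilde v:\ 1-\cos(\xi^\top\tilde v)\ge\gamma|\xi|^2\},\qquad\text{for every }\xi\in\mathcal D.
$$
Otherwise there are converging laws and non-zero $\xi_j\in\mathcal D$ along which $\{1-\cos(\xi_j^\top\tilde v)\}/|\xi_j|^2\to0$ in probability. Along a subsequence, these functions converge locally uniformly. The limit is either $\{1-\cos(\xi^\top\tilde v)\}/|\xi|^2$ with $\xi\ne0$, or $(e^\top\tilde v)^2/2$ with $|e|=1$. It must vanish almost surely at $\tilde v=(1,U(\cdot,\theta^*))$. The first case contradicts admissibility, and the second contradicts $\mathcal I\succ0$.

The characteristic function $\phi$ of $m_i-\mu$ satisfies
$$
|\phi(u)|^{-2}=1+2(\sigma^2/n)(1-\cos u).
$$
Hence, for each half $I$, all $\xi\in\sigma\mathcal D$ and large $n$,
$$
\prod_{i\in I}|\phi(\xi^\top\tilde v_i/\sigma)|\le\Big(1+\frac{2\gamma|\xi|^2}{n}\Big)^{-\gamma n/2}\le\Big(1+\frac{\gamma^2|\xi|^2}{p+1}\Big)^{-(p+1)} . \tag{5}
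$$
The right side is integrable on $\mathbb R^{p+1}$.

The geometric law has $E(m_i-\mu)^4=(\sigma^2/n)(1+9\sigma^2/n)$. So the Lindeberg sum at level $\epsilon$ for $\sigma^{-1}\sum_i(m_i-\mu)\tilde v_i$ is at most
$$
\frac1n\sum_i|\tilde v_i|^2\min\{1,\ \epsilon^{-2}|\tilde v_i|^2(\sigma^{-2}+9/n)\}.
$$
This tends to zero by uniform integrability. The limit law is therefore $\mathcal N(0,\operatorname{diag}(1,\mathcal I))$.

Since $\sum_iv_i=0$, Fourier inversion with $\xi=(s,t)$ gives
$$
\sigma^{p+1}E\big[1\{\textstyle\sum_i m_i=N_0\}\,q_n(\sigma y-S)\big]
=\displaystyle\frac1{(2\pi)^{p+1}}\int_{\sigma\mathcal D}e^{-it^\top y}\,\hat q_n(t/\sigma)\prod_{i=1}^n\phi(\xi^\top\tilde v_i/\sigma)\,d\xi .
$$
By (5) and dominated convergence, this tends to $(2\pi)^{-1/2}\varphi_{\mathcal I}(y)$ uniformly in $y$. The same calculation without $t$ gives $\sigma P(\sum_im_i=N_0)\to(2\pi)^{-1/2}$. Dividing proves (i).

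For (ii), condition on the half that determines $\mathcal B$ and apply inversion and (5) to the other half. Without $t$, this gives $P_0(\mathcal B)\le CP(\mathcal B)$. With the kernel $\nu_{T_0}$ for one fixed admissible $T_0\le1$, it gives
$$
P_0(\mathcal B,\ |S-y|\le1)\le C\sigma^{-p}P(\mathcal B)\quad\text{for all }y.
$$
Now $|h(u)|$ is at most the average of $\sup_{|y'-y|\le1}|h(y')|$ over $|y-u|\le1$. Integrating proves (ii).

For (iii), the exponential law has $|\phi(u)|^{-2}=1+u^2$. The same compactness argument shows that, for every $t\in\mathbb R^p$, at least $\gamma n$ indices in each half satisfy $\{t^\top U(z_i,\theta_n)\}^2\ge2\gamma|t|^2$. Thus the bound (5), with $\sigma^2=n$, holds on all of $\mathbb R^p$. Both inversion arguments then apply with no kernel and no conditioning. ∎

### B.4 Smoothing by fresh draws

Under Assumption 4, take a point of $\mathcal Z_0^k$ at which (1) has rank $p$. Choose $p$ columns $A(z,\theta)$ of (1) that form an invertible matrix $A_0$ at that point. Take a closed cube $Q$ about the point and $\delta>0$ such that, on $Q\times B_\delta$, the scores are $C^1$ and $\|A_0^{-1}A-I\|\le1/2$.

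A *bump* is a continuous probability density on $\mathcal Z_0^k$ that vanishes outside the interior of such a cube. By a partition of unity, the restriction of $G_0^k$ to $\{\kappa\le k\}$ is a countable mixture of bumps.

**Lemma 2.** *Fix a bump $\chi$. Take $L$ independent $k$-tuples with density $\chi$, arbitrary integers $c_j\ge1$ and $\theta\in B_\delta$. Then $\sum_{j\le Lk}c_jU(\zeta_j,\theta)$ has a continuous density $q$ with $\|q\|_*\le D$, where $D$ does not depend on $L$, the $c_j$ or $\theta$. Moreover,*
$$
\|q-q*\nu_T\|_*\to0
$$
*uniformly in the $c_j$ and $\theta$, both as $T\to\infty$ with $L=1$, and as $L\to\infty$ with $T$ fixed.*

*Proof.* Let $L=1$. Freeze all coordinates except $u_1,\ldots,u_p$, which correspond to the columns of $A$. If $u_l$ belongs to $\zeta_{j(l)}$, put $u_l'=c_{j(l)}u_l$, and let $\bar c=\prod_lc_{j(l)}$.

As a function of $u'$, the sum has Jacobian $A$ on a box. It is therefore bi-Lipschitz, with constants independent of the $c_j$, $\theta$ and the frozen coordinates. The box is covered by $O(\bar c)$ unit cubes, so the 2-neighbourhood of its image has volume $O(\bar c)$.

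The image of $\chi\,du$ has density $\bar c^{-1}\chi/|\det A|$, evaluated at the inverse image, and zero elsewhere. The function $\chi/|\det A|$ is uniformly continuous and vanishes on the boundary of the box. The inverse map to $u$ is uniformly Lipschitz because $c_j\ge1$. Hence $\bar c$ times this density is uniformly bounded and equicontinuous on $\mathbb R^p$. Integrating over the frozen coordinates gives
$$
\|q\|_*\le D,\qquad \|q-q(\cdot-h)\|_*\le\varpi(|h|), \tag{6}
$$
for a bounded increasing function $\varpi$ with $\varpi(0+)=0$. So $\|q-q*\nu_T\|_*\le\int\nu_T(h)\varpi(|h|)\,dh\to0$ as $T\to\infty$.

For general $L$, write $q=q_1*q'$ with $q'=q_2*\cdots*q_L$, where each $q_l$ satisfies (6). Then $\|q\|_*\le D$. Choose $\eta$ with $\varpi(\eta)\le1$. For $|h|\le\eta$, the function $b_l=\min\{q_l,q_l(\cdot+h)\}$ has mass at least $1/2$, and
$$
q_l\ge\tfrac12\{b_l+b_l(\cdot-h)\}.
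$$
Thus, with probability at least $1/2$, each summand contains $h$ times an independent fair Bernoulli variable.

A $\mathrm{Binomial}(j,1/2)$ law is within $C(j+1)^{-1/2}$ of its unit shift in total variation. It follows that $\|q'-q'(\cdot-h)\|_1\le CL^{-1/2}$ for $|h|\le\eta$. Splitting a general shift into steps of length at most $\eta$ gives
$$
\|q-q*\nu_T\|_*\le D\int\nu_T(h)\min\big\{2,\ C\lceil|h|/\eta\rceil L^{-1/2}\big\}\,dh\to0 .\qquad∎
$$

### B.5 From the score to the minimizer

Fix $R>0$, a small $\epsilon>0$, and $\delta\le\delta_0$ with $F^*\omega_\delta<\epsilon$. Consider a sequence of functions $f=f_0+f_1+g$ on $B_\delta$ satisfying the following, for some $\eta_n\to0$.

**(S1)** $f_0$ is as in Section B.2. If $N<\infty$, then $N_0$ is non-random and $N_0/N\to1$.

**(S2)** $g$ is non-random and $\eta_n\tau$-Lipschitz. It is convex in case (a), and $C^2$ with $\|\nabla^2g\|\le\eta_n$ in case (b).

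**(S3)** If $N=\infty$, then $f_1=0$. Otherwise $f_1$ is $C^2$, independent of $f_0$, and convex in case (a), with $|\nabla f_1|\le\eta_n\tau$ and $\|\nabla^2f_1\|\le\eta_n$. For each $\theta$, the vector $N_0\nabla f_1(\theta)$ has a continuous density $q$ with
$$
\|q\|_*\le D,\qquad\|q-q*\nu_T\|_*\le\epsilon .
$$
Here $D$ and the admissible $T$ do not depend on $n$ or $\theta$.

**Lemma 3.** *Suppose that Assumptions 1–3 hold, and let $\hat\theta_n+\tau\vartheta$ be a measurable minimizer of $f$ over $B_\delta$. For all large $n$:*

*(i) if $\rho>0$, the law of $\vartheta$ dominates the measure with density $(\rho\varphi_V-C\epsilon)_+$ on $\{|x|\le R\}$;*

*(ii) $P(|\vartheta|\le R,\ \hat\theta_n+\tau\vartheta\notin E_n)\le\rho+e_R(\epsilon)$, where $e_R(\epsilon)\to0$ as $\epsilon\to0$.*

*The constant $C$ does not depend on $\epsilon$, and neither $C$ nor $e_R$ depends on $\delta$, $D$ or $T$.*

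*Proof.* Write $\theta_x=\hat\theta_n+\tau x$, $\tilde f(x)=\tau^{-2}f(\theta_x)$ and $\tilde g(x)=\tau^{-2}g(\theta_x)$. Define the rescaled score
$$
\Psi(x)=\tau^{-1}\Big\{\sum_iW_iU(z_i,\theta_x)+\nabla f_1(\theta_x)\Big\}.
$$

*Step 1: the density of the score.* Let $\mathcal G$ be the event that, for both halves $I$,
$$
\sum_{i\in I}W_i\le1,\qquad\Big\|\sum_{i\in I}W_i\nabla^2\ell(z_i,\theta^*)-\tfrac12\mathcal J_0\Big\|+\sum_{i\in I}W_i\,\omega_\delta(z_i)\le\epsilon .
$$
Its complement is a union of two events, each determined by one half. By (4), their probabilities tend to zero, with or without conditioning on the total count. On $\mathcal G$,
$$
\|\nabla^2f_0(\theta)-\mathcal J_0\|\le2\epsilon\qquad\text{for all }\theta\in B_\delta\setminus E_n . \tag{7}
$$
In particular, $f$ is then convex on $B_\delta$ in case (b) as well.

We claim that the law of $\Psi(x)$ restricted to $\mathcal G$ has a density $p_x$ which, for large $n$, satisfies
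$$
\sup_{|x|\le R+2}\ \sup_y|p_x(y)-\varphi_{\mathcal I}(y-\mathcal Jx)|\le C\epsilon . \tag{8}
$$
It suffices to check this along an arbitrary bounded sequence $x=x_n$. By (D3), $F_nU(\cdot,\theta_x)/\tau=\mathcal Jx+o(1)$. For $N=\infty$, the claim now follows from Lemma 1(iii).

For $N<\infty$,
$$
\Psi(x)=\frac{F_nU(\cdot,\theta_x)}{\tau}+\frac{S+N_0\nabla f_1(\theta_x)}{N_0\tau}.
$$
On $\mathcal G$, the last numerator has density $E_0\{1_{\mathcal G}\,q(\cdot-S)\}$. By Lemma 1(ii), removing $1_{\mathcal G}$ changes this by $o(\sigma^{-p})$. Replacing $q$ by $q*\nu_T$ then changes it by at most $C\epsilon\sigma^{-p}$. Lemma 1(i) applies to $q*\nu_T$, because $q$ is supported in a ball about the origin of radius $o(\sigma)$. Since $N_0\tau\sim\sigma$, (8) follows.

*Step 2: the lower bound.* Let $\rho>0$, and let $2\mu_0$ be the least eigenvalue of $\mathcal J_0$. Fix $|x|\le R$ such that $\theta_x\notin E_n$ and $\theta_x$ is regular for $g$. Almost every $x$ qualifies. Put
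$$
H=\mathcal J_0+\nabla^2g(\theta_x)\succeq\mathcal J_0-\epsilon I\succeq\mu_0I .
$$
For all sufficiently small $r$, on $\mathcal G$,
$$
|y-\Psi(x)-\nabla\tilde g(x)-Hh|\le4\epsilon|h|\qquad\text{for }|h|\le r,\ y\in\partial\tilde f(x+h).
$$
This follows from (7), regularity and $\|\nabla^2f_1\|\le\eta_n$. The threshold for $r$ is non-random, because there are finitely many observed losses and $\sum_iW_i\le2$.

Put $\epsilon'=5\epsilon/\mu_0<1$. Suppose that $\Psi(x)+\nabla\tilde g(x)=-Hh_0$ with $|h_0|\le(1-\epsilon')r$. On the sphere $|h-h_0|=\epsilon'r$, every $y\in\partial\tilde f(x+h)$ satisfies
$$
y^\top(h-h_0)\ge\mu_0(\epsilon'r)^2-4\epsilon\epsilon'r^2>0 .
$$
By convexity, every minimizer lies inside this sphere, so $|\vartheta-x|\le r$.

Hence $P(|\vartheta-x|\le r)$ is at least the integral of $p_x$ over an ellipsoid centred at $-\nabla\tilde g(x)$, a point of norm at most $\eta_n$. The volume of the ellipsoid is $(1-\epsilon')^p\det H$ times that of a ball of radius $r$.

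Let $r\to0$. By Lebesgue's differentiation theorem and (8), the absolutely continuous part of the law of $\vartheta$ has density at least
$$
(1-\epsilon')^p\det(\mathcal J_0-\epsilon I)\,\{\varphi_{\mathcal I}(\mathcal Jx)-C\epsilon\}_+
$$
for almost every $|x|\le R$. Since $\varphi_{\mathcal I}(\mathcal Jx)=\varphi_V(x)/\det\mathcal J$, this proves (i).

*Step 3: the upper bound.* In case (b), $\rho=1$ and there is nothing to prove. In case (a), the minimizer may lie on a kink of $g$, so we parametrize the graph of $\partial\tilde g$.

If $\rho>0$, put $H=\mathcal J_0$ and $b=1+4\epsilon\|\mathcal J_0^{-1}\|$. If $\rho=0$, put $H=\mathcal J_0+\epsilon I$ and $b=6$. Write $|u|_H^2=u^\top Hu$. Extend $\tilde g$ to an $\eta_n$-Lipschitz convex function on $\mathbb R^p$, and let $x(u)$ minimize $\tilde g(x)+|x-u|_H^2/2$.

This proximal map is non-random and non-expansive in $|\cdot|_H$. It is characterized by $H\{u-x(u)\}\in\partial\tilde g(x(u))$, so $\sup_u|u-x(u)|\to0$. Define
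$$
Y(u)=H^{-1}\Psi(x(u))+u-x(u).
$$

Let $\mathcal A=\mathcal G\cap\{|\vartheta|\le R,\ \theta_\vartheta\notin E_n\}$. On $\mathcal A$, optimality gives $-\Psi(\vartheta)\in\partial\tilde g(\vartheta)$. Thus $u_0=\vartheta-H^{-1}\Psi(\vartheta)$ satisfies $x(u_0)=\vartheta$, and
$$
Y(u)=u-u_0+H^{-1}\big[\Psi(x(u))-\Psi(\vartheta)-H\{x(u)-\vartheta\}\big].
$$
By (7), $\Psi$ is differentiable at $\vartheta$ with derivative within $3\epsilon$ of $\mathcal J_0$. Non-expansiveness then gives $|Y(u)|_H\le b|u-u_0|_H$ for $u$ near $u_0$. Consequently,
$$
1_{\mathcal A}\le\liminf_{r\to0}\frac1{\operatorname{vol}\{|u|_H\le r\}}\int_{|u|\le R+1}1_{\mathcal G}\,1\{|Y(u)|_H\le br\}\,du .
$$

The event $|Y(u)|_H\le br$ confines $\Psi(x(u))$ to a non-random ellipsoid. Its volume is $b^p\det H\cdot\operatorname{vol}\{|u|_H\le r\}$, and its centre has norm at most $\eta_n$. Fatou's lemma and (8) give
$$
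P(\mathcal A)\le b^p\det H\int_{|u|\le R+1}\{\varphi_{\mathcal I}(\mathcal Ju)+C\epsilon\}\,du\le b^p\det H\Big\{\frac1{\det\mathcal J}+C'(R+1)^p\epsilon\Big\}.
$$
For either choice of $H$, the right side tends to $\rho$ as $\epsilon\to0$. Since $P(\mathcal G)\to1$, (ii) follows. ∎

Lemma 3 holds for arbitrary sequences. It therefore holds uniformly over conditioning values for which (S1)–(S3) are satisfied with common constants.

## C Proof of Proposition 1

In case (b) we first localize. Assume without loss of generality that $\ell\ge0$, and fix a small $\delta$. By compactness and monotone convergence, $\Theta\setminus B_\delta$ is covered by finitely many sets $O$ with $F^*\inf_O\ell>\mathcal R(\theta^*)$. The fresh part of $f$ is non-negative, and by (2) it tends to zero at $\theta^*$. Thus (4) gives $P(\theta^s\in B_\delta)\to1$. By (2) and (7), $f$ is convex on $B_\delta$ with probability tending to one.

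In both cases, put $\Xi_n=\tau^{-1}\sum_i(W_i-1/n)U(z_i,\theta^*)$. Lemma 1 and Scheffé's lemma show that $\Xi_n$ converges weakly to $\mathcal N(0,\mathcal I)$. For each $x$,
$$
\tau^{-2}\{f(\hat\theta_n+\tau x)-f(\hat\theta_n)\}=\Xi_n^\top x+\tfrac12x^\top\mathcal Jx+o_P(1).
$$
Indeed, the fresh part is $o_P(1)$ by (2), and the mean of the data part converges by (D3). By (3), the remaining centred term has variance at most $2|x|^2F_n\Delta_\delta^2$ for any fixed $\delta$ and large $n$.

The first fact in Section B.1 now gives $\vartheta=-\mathcal J^{-1}\Xi_n+o_P(1)$. ∎

## D Proof of Theorem 1

Put $c=\beta(\lambda)\rho\le1$. We show that
$$
\int(c\varphi_V-\pi_n)_+\to0,\qquad\limsup_n\int\pi_n\le c . \tag{9}
$$
These imply $\int|\pi_n-c\varphi_V|\to0$. The second assertion of the theorem then follows from
$$
\|\Pi_n-\mathcal N(0,V)\|=1-\int\min(\pi_n,\varphi_V).
$$

By Proposition 1, $\vartheta$ is tight. Restricting the minimization to a fixed $B_\delta$ therefore changes $\Pi_n$, and hence its absolutely continuous part, by $o(1)$ in total variation. We also use the fact that $\int\pi_n\le P(\theta^s\notin E)$ for every non-random Lebesgue-null set $E$.

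**Case 1: $N=\infty$.** Condition on $\Lambda$ and let $g$ be the fresh part of $f$. By (2), Lemma 3 applies on an event of probability tending to one. Letting $n\to\infty$, then $\epsilon\to0$, and then $R\to\infty$ gives (9).

**Case 2: $N<\infty$ and $\lambda=\infty$.** Choose $k$, a bump $\chi$ and $a_0>0$ with $G_0^k\ge a_0\chi$. Arrange the fresh draws in consecutive $k$-tuples. Generate each tuple from $\chi$ with probability $a_0$, and from the residual law otherwise.

Fix an admissible $T$. Given $\epsilon$, choose $L$ by Lemma 2 so that $\|q-q*\nu_T\|_*\le\epsilon$. Since $K\to\infty$, at least $L$ tuples come from $\chi$ with probability tending to one. Let $f_1$ be the contribution of the first $L$ of these, and $g$ that of all other fresh draws.

Condition on the $c_j$, the mixture labels and the locations entering $g$. The first two derivatives of $f_1$ are $O(N_1/N_0)$. So (2) and Lemma 2 give (S1)–(S3) on an event of probability tending to one. Now conclude as in Case 1.

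**Case 3: $\lambda=0$.** On $\{K=0\}$, $\theta^s$ takes finitely many values. This event has probability tending to one, so $\int\pi_n\to0$.

**Case 4: $0<\lambda<\infty$.** We treat $\{K\ge\kappa\}$ and $\{K<\kappa\}$ separately.

Decompose $\{K\ge\kappa\}$ according to the value $k$ of $K$ and the bump that generates $(\zeta_1,\ldots,\zeta_k)$. The probabilities of these countably many components converge. Their limits sum to $\beta(\lambda)=\lim P(K\ge\kappa)$.

On one component, condition on the $c_j$, let $f_1$ be the whole fresh part, and put $g=0$. Every $T$ is admissible, so Lemma 2 with $L=1$ gives (S3) for any $\epsilon$. Apply Lemma 3 to finitely many components and take limits as in Case 1. Then let the number of components increase. This proves (9) for the law of $\vartheta$ restricted to $\{K\ge\kappa\}$.

It remains to show that the law restricted to $\{K<\kappa\}$ is singular, up to mass $o(1)$. The event $\{K=0\}$ was treated in Case 3. Since $K$ is tight, we may fix $K=k\ge1$.

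Let $\mathcal O$ be the open set of $(\zeta,\theta)$ near which the scores are $C^1$ and the rank of (1) is constant and less than $p$. On $\{K=k<\kappa\}$, outside an event of probability $o(1)$, Assumption 5 and consistency give $(\zeta,\theta^s)\in\mathcal O$. By (2) and (7), we may also assume that either $\theta^s\in E_n$ or $\nabla^2f(\theta^s)$ is non-singular. Only the second possibility needs attention.

Fix the counts $m_i$ and $c_j$, which have finitely many possible values for each $n$. Put $Y(\zeta,\theta)=\sum_jc_jU(\zeta_j,\theta)$. On $\mathcal O$, the map $(\zeta,\theta)\mapsto(\theta,Y)$ has locally constant rank less than $2p$. By the constant rank theorem, $\mathcal O$ has a countable open cover such that, on each member,
$$
\Upsilon(\theta,Y(\zeta,\theta))=0
$$
for some real $C^1$ function $\Upsilon$ with non-vanishing gradient. Differentiating in $\theta$ gives $\nabla_\theta\Upsilon=-(\nabla_\theta Y)\nabla_y\Upsilon$. In particular, $\nabla_y\Upsilon\ne0$.

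Since $\nabla f(\theta^s)=0$, the point $\theta^s$ is a zero of
$$
\theta\mapsto\Upsilon\Big(\theta,-\sum_im_iU(z_i,\theta)\Big).
$$
This function does not depend on $\zeta$. It is differentiable at $\theta^s$, with gradient $-N_0\nabla^2f(\theta^s)\nabla_y\Upsilon\ne0$.

The zeros at which a function has a non-zero derivative form a Lebesgue-null set, because none of them is a density point of the zero set. Taking the countable union over counts and members of the cover gives a non-random null set containing $\theta^s$. This completes the proof of (9).

For smooth losses, (D1)–(D3) hold almost surely without passing to a subsequence, so the convergence is almost sure. ∎

## E Proof of Corollary 1

If $\lambda_n\to\infty$, the distance tends to $1-\rho$ by Theorem 1. Since $0\preceq\mathcal J_0\preceq\mathcal J$, this limit is zero exactly when $\mathcal J_0=\mathcal J$.

Otherwise $\lambda_n\to\lambda<\infty$ along a subsequence. Along it, the distance is at least $P(K=0)\to e^{-\lambda}>0$. ∎

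## F Proof of Theorem 2

Pass to a subsequence with $\lambda_n\to\lambda$. If $\lambda=\infty$, apply Theorem 1. Otherwise the distance is at least $P(K=0)\to e^{-\lambda}$. For the matching upper bound, it suffices to prove total variation convergence to the normal law conditionally on $K=k$, for each $k\ge1$.

By a partition of unity, $G_0^k$ is a countable mixture of continuous densities $\chi$, each vanishing outside the interior of a cube $Q$. We choose the cubes so that the scores are $C^1$ on $Q\times B_\delta$ for some $\delta$, and so that, for some coordinate $u$ of $\zeta_1$,
$$
b(\zeta_1)=-a^\top\mathcal J^{-1}\partial_uU(\zeta_1,\theta^*)
$$
does not vanish on $Q$. Condition on one component and on counts $c_j$ with $N_1/N=o(\tau)$. Put $X=N_0a^\top(\theta^s-\hat\theta_n)$, and write $\mathcal L$ for conditional laws.

*Step 1: $X$ is insensitive to small shifts.* The first two derivatives of the fresh part are $o(\tau)$, uniformly on $Q\times B_\delta$. Hence, on an event for the weights of probability tending to one, the minimizer over $B_\delta$ lies in a shrinking ball about $\theta^*$ for all $\zeta\in Q$. On that ball, $\nabla f(\theta)-\mathcal J\theta$ is $o(1)$-Lipschitz.

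Freeze the weights and all coordinates but $u$. Subtract the equations $\nabla f=0$ at two values of $u$. This shows that $X$ is Lipschitz in $c_1u$, with derivative $b+o(1)$ uniformly, and so is strictly monotone.

The image of $\chi\,du$ therefore has density $(1+o(1))\chi/(c_1|b|)$, evaluated at the inverse image. The argument for (6), in dimension one, now gives
$$
\sup_{|h|\le\eta}\|\mathcal L(X+h)-\mathcal L(X)\|\le\varpi(\eta)+o(1),\qquad\varpi(0+)=0 . \tag{10}
$$

*Step 2: comparison with a tilted loss.* Fix $\eta>0$. Let $\xi$ be an independent vector with a continuous, compactly supported density. Define $X'$ in the same way as $X$, after adding $f_1(\theta)=\eta^2\xi^\top\theta/N_0$ to $f$. Local strong convexity gives $|X'-X|\le C\eta^2$ with probability tending to one.

Apply Lemma 3(i) conditionally on $\zeta$, with this $f_1$ and with $g$ the fresh part. Condition (S3) holds for every $\epsilon$, since all $T$ are admissible. As $\rho=1$, the law of $X'/(N_0\tau)$ converges to $\mathcal N(0,a^\top Va)$ in total variation.

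Let $Z$ be independent and uniform on $[-\eta,\eta]$. Since $N_0\tau\to\infty$, the same convergence holds for $(X'+Z)/(N_0\tau)$. By (10) and the bound on $|X'-X|$,
$$
\|\mathcal L(X)-\mathcal L(X'+Z)\|\le\|\mathcal L(X)-\mathcal L(X+Z)\|+\|\mathcal L(X+Z)-\mathcal L(X'+Z)\|\le\varpi(\eta)+C\eta+o(1).
$$
Since $a^\top\vartheta=X/(N_0\tau)$, letting $\eta\to0$ completes the proof. ∎

## G Proof of Corollary 2

The loss is convex and smooth, with $U=-w(y-w^\top\theta)$ and $\mathcal J=\mathcal J_0=E(ww^\top)$. For $t\ne0$, the variable $t^\top U(\cdot,\theta^*)$ has a continuous component, because $P(t^\top w\ne0)>0$ and $y$ has a conditional density. So the score is non-lattice and $\mathcal I\succ0$.

Under $G_0$, the only continuous coordinate is $y$, and $\partial_yU=-w$ depends on neither $y$ nor $\theta$. Assumptions 1–5 therefore hold, and $\kappa$ is the number of draws needed for the regressors to span $\mathbb R^p$. The statement for the full vector follows from Theorem 1.

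Let $a$ be the first coordinate vector. Since $E[w\{d-e(x)\}]=a\,E\{d-e(x)\}^2$, we have
$$
a^\top\mathcal J^{-1}w=\frac{d-e(x)}{E\{d-e(x)\}^2}.
$$
Hence $a^\top\theta^*=E[\{d-e(x)\}y]/E\{d-e(x)\}^2=\psi^*$. The displayed quantity never vanishes, because $0<e(x)<1$. Theorem 2 therefore applies. ∎
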